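# Sharp rates for pseudo-posterior distributions with a varying power of the likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pseudo-posterior obtained from $n$ i.i.d. observations by raising the likelihood to a power $\alpha_n$, bounded away from zero, when the prior satisfies the usual mass condition at rate $\varepsilon_n$. For Hölder balls of densities bounded away from zero, and $\varepsilon_n$ no slower than the minimax rate, we determine the worst-case Hellinger rate over all such priors. Every sequence $\alpha_n$ is covered, except unbounded ones when the smoothness is exactly half the dimension. As the power grows, the rate passes from $\varepsilon_n$, through a plateau on an explicit window around $\alpha=1$, to the minimax rate and, in rough models, to the slower Birgé–Massart rate.

With no restriction on the model and $\alpha_n\le1$, consistency holds for all such priors if and only if $\varepsilon_n^2/(1-\alpha_n)\to0$. Such a sequence can also make the pseudo-posterior merge with the true posterior, for all priors with bounded likelihood ratios and squared Hellinger posterior risk of order $\varepsilon_n^2$, if and only if $\varepsilon_n=o(n^{-1/4})$. A data-driven power removes this restriction when $\varepsilon_n$ is the exact concentration rate of the prior. The lower bounds use fixed priors and hold along subsequences.

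## 1. Introduction

Consider i.i.d. observations $X_1,\dots,X_n$ from a law $P_0$ with density $f_0$, and a prior $\pi$ on laws $P$ with jointly measurable densities $f_P(x)$ relative to a $\sigma$-finite measure. Write $d_H(P,Q)=\|\sqrt{f_P}-\sqrt{f_Q}\|_2$ for the Hellinger distance, $d_{TV}$ for the total variation distance and $K$ for the Kullback–Leibler divergence. Let $H_\delta=\{P:d_H(P_0,P)<\delta\}$. For $\alpha>0$ put

$$R_n(P)=\prod_{i=1}^n\frac{f_P}{f_0}(X_i),\qquad D_n(\alpha)=\int R_n^\alpha\,d\pi,\qquad Q_n^\alpha(A)=\frac1{D_n(\alpha)}\int_AR_n^\alpha\,d\pi .$$

We call $Q_n^\alpha$ the pseudo-posterior. The true posterior is $\pi_n=Q_n^1$.

Throughout, $\varepsilon_n\downarrow0$, the sequence $L_n=n\varepsilon_n^2$ is nondecreasing, and $L_n\ge\ln n$ for large $n$. All powers are at least a fixed $\underline\alpha\in(0,1/2]$. The prior mass condition asks that, for some $C_0$ and all large $n$,

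$$\pi\Big\{P:\ K(P_0\|P)\le C_0\varepsilon_n^2,\ \ \operatorname{Var}_{P_0}\ln\frac{f_0}{f_P}\le C_0\varepsilon_n^2\Big\}\ge e^{-C_0L_n}.\tag{1.1}$$

For fixed $\alpha<1$, prior mass alone gives consistency (Walker and Hjort, 2001) and the rate $\varepsilon_n$ (Zhang, 2006; Bhattacharya *et al.*, 2019). For $\alpha=1$ it does not even give consistency (Barron *et al.*, 1999). Ghosal *et al.* (2000) and Shen and Wasserman (2001) obtain the rate $\max\{\varepsilon_n,r_n\}$, where $r_n$ is determined by the entropy of the model.

Scricciolo (2001) drew attention to this discontinuity and proposed letting $\alpha_n\to1$, so as to keep the guarantees of $\alpha<1$ while approaching the true posterior. The proposal raises three questions.

1. How fast may $\alpha_n$ tend to one without losing consistency?
2. Can $Q_n^{\alpha_n}$ then be asymptotically equal to $\pi_n$?
3. How does the rate of convergence depend on $\alpha_n$?

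The closest results are those of L'Huillier *et al.* (2023). For $\alpha_n\le1$ they give the upper bound $\varepsilon_n/\sqrt{1-\alpha_n}$ under (1.1), and $\max\{\varepsilon_n,r_n\}$ under an additional entropy condition. They also point out that some condition beyond (1.1) is needed as $\alpha_n\to1$.

We answer the three questions with matching upper and lower bounds. The main result, Theorem 4.1, resolves the discontinuity into a transition across an explicit window around $\alpha=1$, and follows the rate up to arbitrarily large powers. For example, take Lipschitz densities on $[0,1]^4$, bounded away from zero, and $\varepsilon_n=n^{-1/4}$. The exact worst-case rates include the following.

| Power | Rate |
|---|---|
| fixed $\alpha<1$ | $n^{-1/4}$ |
| $\lvert\alpha_n-1\rvert\le n^{-1/8}$ | $n^{-3/16}$ |
| fixed $\alpha>1$ | $n^{-1/6}$ |
| $\alpha_n\ge n^{1/4}$ | $n^{-1/8}$ |

Sections 2, 3 and 4 treat the three questions in order, and Section 5 discusses the results. Appendix A bounds integrated likelihoods from above, and Appendix B constructs the least favorable priors.

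We write "w.h.p." for "with probability tending to one under $P_0$". Random quantities converge in probability. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line and do not depend on $n$.

## 2. Consistency when the power tends to one

Two standard facts are used throughout. First, (1.1) implies that, w.h.p.,

$$D_n(\alpha)\ge e^{-C_1\alpha L_n}\quad\text{for all }\alpha\ge\underline\alpha.\tag{2.1}$$

To see this, let $\pi'$ be $\pi$ conditioned on the set in (1.1). Jensen's inequality gives $D_n(\alpha)\ge\exp\{-C_0L_n+\alpha\int\ln R_n\,d\pi'\}$. The integral has mean at least $-C_0L_n$ and variance at most $C_0L_n$, so Chebyshev's inequality applies.

Second, for $0<\alpha\le1$,

$$\mathrm E\,R_n(P)^\alpha\le\exp\{-\alpha(1-\alpha)\,n\,d_H(P_0,P)^2\}.\tag{2.2}$$

Indeed, $1-\int f_P^\alpha f_0^{1-\alpha}$ is nonnegative and concave in $\alpha$, and equals $d_H^2/2$ at $\alpha=1/2$. In particular, $\mathrm E R_n^{1/2}\le e^{-nd_H^2/2}$. Markov's inequality now gives the known bound.

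**Proposition 2.1.** *If (1.1) holds and $\alpha_n<1$, then $Q_n^{\alpha_n}\big(H^c_{M\varepsilon_n/\sqrt{1-\alpha_n}}\big)\to0$ for large $M$.*

Our lower bounds combine the mechanism of Barron *et al.* (1999) with the hypercubes of Ingster (1987). Let $f_0$ be a density on $[0,1]^d$, bounded away from zero and infinity. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$. Divide $[0,1]^d$ into $k=m^d$ equal cubes, and let $\psi_l(x)=\psi(mx-l)$ for $l\in\{0,\dots,m-1\}^d$. For small $a,b\ge0$, let $\nu(a,b,m)$ be the law of the density

$$f_0+b\psi+a\sum_ls_l\psi_l,\tag{2.3}$$

where the $s_l$ are independent fair signs. Since $\|\sum s_l\psi_l\|_2=\|\psi\|_2$, each such density is at Hellinger distance $\gtrsim|a-b|$ from $f_0$. Lemma B.1 merges a sequence of such priors into a single prior satisfying (1.1).

**Theorem 2.2.** *Let $\alpha_n\le1$ and $\sigma_n=\min\{1,\varepsilon_n/\sqrt{1-\alpha_n}\}$. Let $P_0$ be uniform on $[0,1]$, and let $\mathcal N\subset\mathbb N$ be infinite. There are a prior satisfying (1.1) and $c>0$ such that $Q_n^{\alpha_n}(H_{c\sigma_n})\to0$ along a subsequence of $\mathcal N$.*

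*Hence $Q_n^{\alpha_n}$ is consistent for all pairs $(\pi,P_0)$ satisfying (1.1) if and only if $\varepsilon_n^2/(1-\alpha_n)\to0$.*

*Proof.* Take $\nu_n=\nu(a,0,n^2)$ with $a=a_0\sigma_n$, where $a_0$ is the constant of Lemma B.2. Then $(1-\alpha_n)na^2\le L_n$ and $n^2a^4/k\le1$. That lemma gives $\int R_n^{\alpha_n}d\nu_n\ge e^{-CL_n}$ w.h.p., and Lemma B.1 yields the first assertion. The second follows from the first and Proposition 2.1. □

**Corollary 2.3.** *Let $\alpha_n\le1$. Then $Q_n^{\alpha_n}$ is consistent on the Kullback–Leibler support of every prior if and only if $\limsup\alpha_n<1$.*

*Proof.* For sufficiency use (2.2), together with the bound $D_n(\alpha_n)\ge e^{-n\eta}$. The latter holds w.h.p. for each $\eta>0$, by Jensen's inequality and the law of large numbers.

Conversely, let $\alpha_n\to1$ along $\mathcal N$. Put

$$\eta_m=(1-\alpha_m)1_{\mathcal N}(m)+m^{-1/2},\qquad\varepsilon_n^2=\sup_m\min\{1,m/n\}\,\eta_m .$$

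This sequence meets the standing assumptions, and $\sigma_n=1$ on $\mathcal N$. Apply Theorem 2.2, noting that (1.1) puts $P_0$ in the Kullback–Leibler support. □

*Remark 1.* Theorems 4.2 and 5.1 of Scricciolo (2001) assert consistency and the rate $\varepsilon_n$ for every sequence $\alpha_n\to1$ in $(0,1)$. The results above contradict both. The proofs there rest on inequality (4.3) of that paper, which keeps $1-\int f_0^\alpha f_P^{1-\alpha}$ away from zero as $\alpha\to1$. For equivalent measures this quantity tends to zero.

## 3. Merging of $Q_n^{\alpha_n}$ with the posterior

A consistent pseudo-posterior can agree with $\pi_n$ only when $\pi_n$ behaves well. Call $(\pi,P_0)$ *regular* if (1.1) holds, $f_P\le Bf_0$ for some constant $B$ and $\pi$-almost all $P$, and

$$\int d_H(P_0,P)^2\,d\pi_n(P)=O_P(\varepsilon_n^2).$$

The last condition holds whenever $\pi_n(H^c_{M\varepsilon_n})\le e^{-L_n}$ w.h.p., which is what the usual testing arguments deliver.

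**Theorem 3.1.** *Let $\alpha_n\le1$. Then $d_{TV}(\pi_n,Q_n^{\alpha_n})\to0$ for all regular pairs if and only if $(1-\alpha_n)L_n\to0$.*

*Proof. Sufficiency.* Since $D_n(\alpha)\le D_n(1)^\alpha$, we have $d\pi_n/dQ_n^\alpha\le(d\pi_n/d\pi)^{1-\alpha}$. Therefore

$$K(\pi_n\|Q_n^\alpha)\le(1-\alpha)\,K(\pi_n\|\pi).$$

By Pinsker's inequality it is enough to show that, for regular pairs,

$$K(\pi_n\|\pi)=O_P(L_n).\tag{3.1}$$

The bound $f_P\le Bf_0$ gives $\mathrm ER_n^2\le e^{4Bnd_H^2}$. By Jensen's inequality,

$$K(\pi_n\|\pi)-4Bn\int d_H^2\,d\pi_n\le\ln\int R_n^2e^{-4Bnd_H^2}\,d\pi-2\ln D_n(1).$$

The last integral has mean at most one, so (3.1) follows from (2.1).

*Necessity.* Suppose $(1-\alpha_n)L_n\ge c$ on an infinite set. Let $f_0=1$ on $[0,1]$, and let $\chi_0,\chi_1,\dots$ be the Rademacher functions. Put $g=1+\varepsilon_n\chi_0$ and $N=\lceil e^{2L_n}\rceil$. Let $\nu_n$ give mass $1/2$ to $g$, and mass $1/(2N)$ to each $g\,(1+\varepsilon_n\chi_l)$, $1\le l\le N$.

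For $\alpha\le1$, we have $\int R_n^\alpha d\nu_n\ge R_n(g)^\alpha/2\ge e^{-CL_n}$ w.h.p. The pseudo-posterior based on $\nu_n$ gives $g$ the mass $1/(1+W_\alpha)$, where

$$W_\alpha=\frac1N\sum_{l=1}^N\prod_{i=1}^n\{1+\varepsilon_n\chi_l(X_i)\}^\alpha .$$

The summands are independent, so $\operatorname{Var}W_\alpha\le(1+\varepsilon_n^2)^n/N\le e^{-L_n}$. Moreover $\mathrm EW_1=1$, whereas (2.2) gives

$$\mathrm EW_{\alpha_n}\le\exp\{-\alpha_n(1-\alpha_n)L_n/4\}\le e^{-\underline\alpha c/4}.$$

Let $\pi$ be the prior of Lemma B.1. Along its subsequence, $\pi_n\{g\}\to1/2$, while $Q_n^{\alpha_n}\{g\}\ge1/2+c'$ w.h.p. for some $c'>0$.

It remains to check regularity for all $n$. The densities are uniformly bounded. The weights $p_f$ of the atoms of $\pi$ satisfy $\sum p_f^{3/4}<\infty$, because $\nu_{n_j}$ contributes $O(e^{-L_{n_j}/4})$ to this sum. By (2.2),

$$\mathrm E\Big(\int_{H_\delta^c}R_n\,d\pi\Big)^{3/4}\le\sum_{f\in H_\delta^c}p_f^{3/4}\,\mathrm ER_n(f)^{3/4}\lesssim e^{-3n\delta^2/16}.$$

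This is the summability argument of Walker (2004). With (2.1), it gives $\pi_n(H^c_{M\varepsilon_n})\le e^{-L_n}$ w.h.p. for large $M$. □

**Corollary 3.2.** *There is a deterministic sequence $\alpha_n\in[\underline\alpha,1]$ for which $Q_n^{\alpha_n}$ is consistent under (1.1) alone, and merges with $\pi_n$ for all regular pairs, if and only if $\varepsilon_n=o(n^{-1/4})$. In that case one may take $\alpha_n=1-n^{-1/2}$ for $n\ge4$.*

*Proof.* Both $\varepsilon_n^2/(1-\alpha_n)$ and $(1-\alpha_n)L_n$ must tend to zero, and their product is $n\varepsilon_n^4$. For the stated choice, both equal $\sqrt n\,\varepsilon_n^2$. □

The restriction disappears if the power may depend on the data. Data-driven powers have been studied with other aims by Grünwald (2012) and Ray *et al.* (2026). Fix any sequence $2\le M_n\to\infty$, and put

$$\hat L_n=\ln\frac{D_n(1)}{D_n(1/2)^2},\qquad\hat\alpha_n=\begin{cases}1,&\text{if }K(\pi_n\|\pi)\le M_n\hat L_n,\\1-1/M_n,&\text{otherwise.}\end{cases}$$

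The density $f_0$ cancels from $\hat L_n$, so the rule uses neither $P_0$ nor $\varepsilon_n$.

**Theorem 3.3.** *Under (1.1) alone, $Q_n^{\hat\alpha_n}(H^c_{M_n\varepsilon_n})\to0$. Suppose in addition that the pair is regular and that $\varepsilon_n$ is the exact concentration rate, in the sense that*

$$\liminf_n\,\{-L_n^{-1}\ln\pi(H_{M\varepsilon_n})\}>0\quad\text{for every }M.\tag{3.2}$$

*Then $Q_n^{\hat\alpha_n}=\pi_n$ w.h.p.*

*Proof.* Jensen's inequality gives the following bound, of the type used by Zhang (2006):

$$n\int d_H^2\,d\pi_n\le K(\pi_n\|\pi)+2\ln\int e^{nd_H^2/2}R_n^{1/2}\,d\pi-\ln D_n(1).$$

The integral on the right has mean at most one. Also $\hat L_n=O_P(L_n)$, by (2.1) and $\mathrm ED_n(1)\le1$. Hence $1\{\hat\alpha_n=1\}\int d_H^2\,d\pi_n=O_P(M_n\varepsilon_n^2)$, and Markov's inequality handles this event. On its complement, use Proposition 2.1 with the deterministic power $1-1/M_n$.

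For the second assertion, choose $A=H_{M\varepsilon_n}$ with $Q_n^{1/2}(A)\to1$. The Cauchy–Schwarz inequality gives $Q_n^{1/2}(A)^2\le\pi(A)e^{\hat L_n}$. By (3.2), $\hat L_n\ge cL_n$ w.h.p., and (3.1) completes the proof. □

If $\varepsilon_n=n^{-\kappa}$ with $0<\kappa<1/2$, the counterexample in Theorem 3.1 satisfies (3.2). Indeed, its atoms attached to a sample size $m$ lie at distance $\gtrsim\varepsilon_m$ from $P_0$ and have total weight $\lesssim e^{-L_m}$. For $\kappa\le1/4$, the rule $\hat\alpha_n$ therefore achieves what no deterministic sequence in $[\underline\alpha,1]$ can.

## 4. Exact convergence rate of $Q_n^{\alpha_n}$

We now allow powers above one. Write $u_P=f_P/f_0-1$, and let $\|\cdot\|$ be the norm of $L^2(P_0)$. A model of laws equivalent to $P_0$ has *complexity* $p>0$ if, for some $B\ge1$ and all $\delta\in(0,1]$:

- **(a)** $B^{-1}\le f_P/f_0\le B$;
- **(b)** the functions $u_P$ are covered by at most $\exp(B\delta^{-p})$ sup-norm balls of radius $\delta$;
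- **(c)** they lie within $\|\cdot\|$-distance $\delta$ of a linear space of dimension at most $B\delta^{-p}$.

Let $\mathcal H$ be the Hölder ball of densities on $[0,1]^d$ with $\|f\|_{C^\beta}\le\Gamma$ and $\inf f\ge1/\Gamma$. For $f_0\in\mathcal H$, it has complexity $p=d/\beta$. Here (b) is the entropy bound of Kolmogorov and Tikhomirov (1961), and (c) follows from piecewise Taylor approximation. We call $f_0$ *interior* if both inequalities defining $\mathcal H$ are strict.

### 4.1. Main result

Put

$$r_n=n^{-1/(2+p)},\qquad\tau_n=(\varepsilon_n^2/n)^{1/(4+p)},\qquad w_n=\varepsilon_n^2/\tau_n^2 .$$

When $\varepsilon_n\le r_n$, we have $\varepsilon_n\le\tau_n\le r_n$ and $w_n\le1$. Define

$$\rho_n=\begin{cases}\varepsilon_n/\sqrt{1-\alpha_n},&\alpha_n<1-w_n,\\[2pt]\tau_n,&|\alpha_n-1|\le w_n,\\[2pt]\{(\alpha_n-1)/n\}^{1/(2+p)},&1+w_n<\alpha_n\le2,\\[2pt]r_n\,(\alpha_n\wedge n^{1/p})^{(p-2)_+/(2p+4)},&\alpha_n>2.\end{cases}$$

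**Theorem 4.1.** *Let $\varepsilon_n\le r_n$ and $\alpha_n\ge\underline\alpha$. If $p=2$, suppose that $\alpha_n$ is bounded.*

*(i) If $\pi$ is concentrated on a model of complexity $p$ and satisfies (1.1), then $Q_n^{\alpha_n}(H^c_{M\rho_n})\to0$ for large $M$.*

*(ii) Let $p=d/\beta$, let $f_0$ be an interior point of $\mathcal H$, and let $\mathcal N\subset\mathbb N$ be infinite. There are a prior on $\mathcal H$ satisfying (1.1) and $c>0$ such that $Q_n^{\alpha_n}(H_{c\rho_n})\to0$ along a subsequence of $\mathcal N$.*

*Remark 2.* Suppose $\varepsilon_n=o(r_n)$. The classical bound $\max\{\varepsilon_n,r_n\}=r_n$ is then the exact worst-case rate for every fixed $\alpha>1$, but not for $\alpha=1$. The rate has the same order as at $\alpha=1$ precisely when $|\alpha_n-1|=O(w_n)$, so the window has the same width on both sides.

Part (ii) and Proposition 2.1 also give a prior on a totally bounded model for which every fixed $\alpha<1$ improves the rate of the posterior. Whether the power can improve the rate is asked in Section 7 of Scricciolo (2001).

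*Remark 3.* If $p<2$, no power is worse than $r_n$. If $p>2$, the worst-case rate deteriorates as soon as $\alpha_n\to\infty$. At $\alpha_n=n^{1/p}$ it reaches $n^{-1/(2p)}$, the rate found by Birgé and Massart (1993) for minimum contrast estimators.

### 4.2. Proof of Theorem 4.1

Write $\alpha=\alpha_n$, $\bar\alpha=\alpha\wedge n^{1/p}$ and $\eta_*=(\bar\alpha^2n)^{-1/(2+p)}$. Direct calculation gives $\eta_*\ge n^{-1/p}$ and

$$\min\{\alpha\eta_*^2,\eta_*\}\le\bar\alpha\eta_*^2=n^{-1/2}\eta_*^{1-p/2}=\bar\alpha^{(p-2)/(p+2)}r_n^2 .\tag{4.1}$$

*Proof of (i).* The case $\alpha<1-w_n$ is Proposition 2.1. In all other cases, $\rho_n\ge\tau_n$.

Since $d_H(P_0,P)\le\|u_P\|$, the set $H^c_{M\rho_n}$ is covered by the shells

$$S(\delta)=\{P:\delta\le\|u_P\|<2\delta\},\qquad\delta=2^iM\rho_n\le B,\quad i\ge0 .$$

Put $\Lambda(\delta)=\min\{n\delta^2,n^2\delta^{4+p}\}$. Since $n^2\tau_n^{4+p}=L_n$, we have $\Lambda(\delta)\ge4^iM^2L_n$. Let $\nu$ be $\pi$ conditioned on a shell of positive mass. We claim that

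$$\Pr\Big\{\int R_n^\alpha\,d\nu>e^{-c\alpha\Lambda(\delta)}\Big\}\le\frac C{\Lambda(\delta)},\tag{4.2}$$

with $c,C$ independent of $i$ and of $M$, once $M$ is large. Summing over the shells and using (2.1) then proves (i).

*Case $\alpha\le1$.* Use $\int R_n^\alpha d\nu\le(\int R_n\,d\nu)^\alpha$ and Lemma A.1.

*Case $1<\alpha\le1+t_0$*, where $t_0\le1/2$ is a small constant. Hölder's inequality gives

$$\int R_n^\alpha\,d\nu\le\Big(\int R_n\,d\nu\Big)^{2-\alpha}\Big(\int R_n^2\,d\nu\Big)^{\alpha-1}.$$

On the shell, $\mathrm ER_n^2\le e^{4n\delta^2}$. By Lemma A.1 and Markov's inequality, the right side is at most

$$\exp\{-c\Lambda(\delta)/2+5(\alpha-1)n\delta^2\}$$

outside an event of probability $C/\Lambda(\delta)$. Now $\alpha-1\le n\rho_n^{2+p}\le M^{-2}n\delta^{2+p}$, where we used $w_n=n\tau_n^{2+p}$. Hence

$$(\alpha-1)n\delta^2\le\max\{t_0,M^{-2}\}\,\Lambda(\delta),$$

and (4.2) follows for small $t_0$ and large $M$.

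*Case $\alpha>1+t_0$.* Here $\rho_n\gtrsim r_n$. It suffices to verify condition (A.1) of Lemma A.2 for large $M$.

- If $p<2$, the first term in (A.1) is $\lesssim n^{-1/2}\delta^{1-p/2}=(r_n/\delta)^{1+p/2}\delta^2$ for every $J$. The second term vanishes as $J\to\infty$.
- If $p=2$, then $\alpha$ is bounded, so a large constant $J$ makes the second term small enough. The first term is $(J+1)r_n^2$.
- If $p>2$, then $\eta_*\le r_n\le\eta_0$, so we can choose $J$ with $\eta_*/2<\eta_J\le\eta_*$. By (4.1), both terms are $\lesssim\rho_n^2\le\delta^2/M^2$. □

*Proof of (ii).* Passing to a subsequence, assume that $\alpha$ is bounded or tends to infinity. Since $f_0$ is interior, there is $c_0\in(0,1]$ such that the densities (2.3) belong to $\mathcal H$ whenever $b\le c_0$ and $a\le c_0m^{-\beta}$.

We shall take $\nu_n=\nu(a,b,m)$ with $a,b\to0$ and $m=\lfloor(c_0/a)^{1/\beta}\rfloor$. Then $k\asymp a^{-p}$ and $k\le a^{-p}$. By Lemma B.1, it is enough to arrange that

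$$|a-b|\gtrsim\rho_n\qquad\text{and}\qquad\int R_n^\alpha\,d\nu_n\ge e^{c\alpha L_n-CL_n}\quad\text{w.h.p.}\tag{4.3}$$

*Case $\alpha$ bounded.* Take $b=0$ and $a=c_1\rho_n$ with $c_1$ small. As $\rho_n\lesssim r_n$, we have $na^2\le k$, so Lemma B.2 applies. The definition of $\rho_n$ gives $(1-\alpha)_+na^2\le L_n$.

It remains to bound $n^2a^4/k\asymp n^2a^{4+p}$. If $\alpha\le1+w_n$, then $a\le\tau_n$ and this term is $\lesssim L_n$. If $\alpha>1+w_n$, then $n\rho_n^{2+p}\lesssim\alpha-1$. The term is then $\lesssim c_1^2(\alpha-1)na^2$, and it is absorbed by the positive term in Lemma B.2. In both cases the integral is at least $e^{-CL_n}$ w.h.p., which is (4.3) for bounded $\alpha$.

In the remaining cases we use Lemma B.3. Put $G=a\sqrt{nk}$, and note that

$$\frac{na^2}G=\frac Gk\asymp(na^{2+p})^{1/2}.\tag{4.4}$$

*Case $\alpha\to\infty$, $p<2$.* Take $b=0$ and $a=c_1r_n$. For small $c_1$, (4.4) and Lemma B.3 bound the logarithm of the integral below by $c\alpha G-k$ w.h.p. Since $G\asymp k\asymp nr_n^2\ge L_n$, this gives (4.3).

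*Case $\alpha\to\infty$, $p>2$.* Take $a=C_2\eta_*$ with $C_2\ge1$, so that $k\le n$. By (4.1), $G\asymp n\rho_n^2\ge L_n$. The ratios in (4.4) are of order $C_2^{1+p/2}/\bar\alpha$. Hence $na^2=o(G)$, and $k/(\alpha G)$ is as small as we wish when $C_2$ is large.

Take $b^2=c_2G/n$ with $c_2$ small. Lemma B.3 bounds the logarithm of the integral below by $c\alpha G$ w.h.p. Finally, $b\asymp\rho_n$ and $a=o(b)$, which gives (4.3). □

## 5. Discussion

The transition at $\alpha=1$ has a simple explanation. A hypercube of amplitude $a$ and dimension $k$ changes the log integrated likelihood by about $(\alpha-1)na^2-n^2a^4/k$. The first term rewards or penalizes overfitting according to the sign of $\alpha-1$. The second is the cost of being detectable, and the prior can offset a loss of order $L_n$. The window $w_n$ is where the three quantities are comparable. For large powers in rough models, overfitting at a fine scale pays for a bias at a coarse scale.

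The results describe what can be guaranteed for all priors with a given concentration rate, and a particular prior may do better. Our least favorable priors depend on $f_0$ and on the sequences $\alpha_n$ and $\varepsilon_n$. We have not determined the rate when $p=2$ and $\alpha_n$ is unbounded.

## Appendix A. Upper bounds on integrated likelihoods

In this appendix the model has complexity $p$, $0<\delta\le B$, and $\nu$ is a probability measure on $S(\delta)$. Constants depend only on $B$ and $p$.

Here and in Appendix B we use the Efron–Stein inequality (Boucheron *et al.*, 2013, Theorem 3.1) in the following form. If $F_i$ and $F_{i-1}$ are symmetric functions of the first $i$ and $i-1$ observations, then $\operatorname{Var}F_i\le i\,\mathrm E(F_i-F_{i-1})^2$.

The exponent in the first lemma is that of high-confidence goodness-of-fit tests, found by Diakonikolas *et al.* (2018) for discrete laws in total variation. We need an $L^2$ version, and prove it directly. The comparison of in-sample and leave-one-out predictions is related to Watanabe (2010).

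**Lemma A.1.** $\Pr\{\int R_n\,d\nu>e^{-c\Lambda(\delta)}\}\le C/\Lambda(\delta)$.

*Proof.* The claim is trivial for $n\le3$. By (c), there is a space of dimension $k\lesssim\delta^{-p}$ whose orthogonal projection $\Pi$ satisfies $\|\Pi u\|\ge\delta/2$ on $S(\delta)$. As every $u$ is centered, we may take this space to consist of centered functions. Let $e_1,\dots,e_k$ be an orthonormal basis.

Let $\nu^{(i)}$ be the posterior based on $\nu$ after $i$ observations, and put

$$Z_i=\int R_i\,d\nu,\qquad v_i=\int u\,d\nu^{(i)},\qquad b_i=\mathrm E\|v_i\|^2 .$$

Then $Z_i/Z_{i-1}=1+v_{i-1}(X_i)$.

We estimate $T_i=\mathrm E(\Pi v_i)(X_i)$ in two ways. By symmetry and the Cauchy–Schwarz inequality,

$$T_i=\mathrm E\sum_{l=1}^k\langle v_i,e_l\rangle\,\frac1i\sum_{j\le i}e_l(X_j)\le\sqrt{kb_i/i}.$$

By Bayes' formula,

$$T_i=\mathrm E\iint(\Pi u)\,\frac{1+u}{1+v_{i-1}}\,dP_0\,d\nu^{(i-1)}.$$

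With $v=v_{i-1}$, write $\frac{1+u}{1+v}=1+u-v\,\frac{1+u}{1+v}$, and note that $\frac{1+u}{1+v}\le B^2$. The inner integral is therefore at least

$$\|\Pi u\|^2-B^2\|\Pi u\|\,\|v\|\ge\delta^2/8-B^4\|v\|^2/2 .$$

Comparing the two estimates gives $b_{i-1}+b_i\gtrsim\min\{\delta^2,\,i\delta^4/k\}$.

Let $K_i=-\mathrm E\ln Z_i$. By (a),

$$K_i-K_{i-1}=\mathrm E\int\{v_{i-1}-\ln(1+v_{i-1})\}\,dP_0\ge\frac{b_{i-1}}{2B}.$$

Summing, we get $K_{n'}\gtrsim\Lambda(\delta)$ for $n'=\lfloor n/2\rfloor$. The Efron–Stein inequality gives

$$\operatorname{Var}\ln Z_i\le iB^2b_{i-1}\le2B^3\,i\,(K_i-K_{i-1}).$$

By telescoping, $\sum_{n'<i\le n}(K_i-K_{i-1})/K_i^2\le1/K_{n'}$. Hence some nonrandom $i\in(n',n]$ has $\operatorname{Var}\ln Z_i\le4B^3K_i^2/K_{n'}$. For this $i$, Chebyshev's inequality gives

$$\Pr\{\ln Z_i>-K_i/2\}\le16B^3/K_{n'}.$$

Since $\mathrm E(Z_n/Z_i)=1$, we also have $\Pr\{Z_n>e^{K_i/4}Z_i\}\le e^{-K_i/4}$. Outside these two events, $Z_n\le e^{-K_{n'}/4}$. □

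The next lemma stops the usual chaining argument at a scale depending on $\alpha$, and integrates the remainder against $\nu$.

**Lemma A.2.** *Put $\gamma=1/(16B)$ and $\eta_j=2^{-j}\gamma\delta/(8B)$. There is $\kappa_0>0$ such that, if $\alpha\ge1$ and some integer $J\ge0$ satisfies*

$$n^{-1/2}\sum_{j=0}^J\eta_j^{1-p/2}+\min\{\alpha\eta_J^2,\eta_J\}\le\kappa_0\delta^2,\tag{A.1}$$

*then $\Pr\{\int R_n^\alpha\,d\nu>e^{-\gamma\alpha n\delta^2}\}\le C/(n\delta^2)$.*

*Proof.* We may assume that $y=n\delta^2$ exceeds a large constant. Identify $P$ with $g=f_P/f_0$. By (b), the shell has a sup-norm $\eta_j$-net, contained in the shell, of log-cardinality $\lesssim\eta_j^{-p}$. Let $g_j$ be the first point of this net within $\eta_j$ of $g$. With $\mathbb G\phi=\sum_i\{\phi(X_i)-P_0\phi\}$,

$$\ln R_n(g)=\ln R_n(g_0)+nP_0\ln\frac g{g_0}+\sum_{j=1}^J\mathbb G\ln\frac{g_j}{g_{j-1}}+\mathbb G\ln\frac g{g_J}.$$

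*First term.* On the shell, $d_H^2\ge\delta^2/(4B)$, so $\mathrm ER_n(g_0)^{1/2}\le e^{-2\gamma y}$. The summand $j=0$ in (A.1) gives $\eta_0^{-p}\lesssim\kappa_0^2y$. For small $\kappa_0$, a union bound shows that $\ln R_n(g_0)\le-2\gamma y$ on the whole net, except with probability $e^{-\gamma y/2}$.

*Second term.* Since $P_0(g-g_0)=0$,

$$P_0\ln\frac g{g_0}\le P_0\frac{(g-g_0)(1-g_0)}{g_0}\le2B\eta_0\delta=\gamma\delta^2/4 .$$

*Third term.* The $j$th function is bounded by $3B\eta_j$. Apply Hoeffding's inequality and a union bound over the nets and over $j$. Except with probability $e^{-\sqrt y}$, the sum is, for all $g$, at most

$$C\sum_{j=1}^J\eta_j\big\{n(\eta_j^{-p}+j+\sqrt y)\big\}^{1/2}\le C\kappa_0y+Cy^{3/4}\le\gamma y/4 .$$

*Fourth term.* The function is bounded by $B\eta_J$. Hoeffding's lemma and the trivial bound give

$$\mathrm E\exp\Big\{\alpha\,\mathbb G\ln\frac g{g_J}\Big\}\le\exp\big\{C\alpha n\min(\alpha\eta_J^2,\eta_J)\big\}\le e^{\alpha\gamma y/4}.$$

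So the $\nu$-integral of this exponential is at most $e^{\alpha\gamma y/2}$, except with probability $e^{-\gamma y/4}$.

The four bounds together give $\int R_n^\alpha\,d\nu\le e^{-\alpha\gamma y}$. □

## Appendix B. Least favorable priors

In this appendix, $f_0$ and $\psi$ are as in (2.3).

**Lemma B.1.** *For $n$ in an infinite set $\mathcal N$, let $\nu_n$ be a finitely supported prior on densities $f\ne f_0$ with $f\le2f_0$. Fix $c_*,C_*>0$ and a sequence $\alpha_n$. There are a constant $A$ and a subsequence $(n_j)$ of $\mathcal N$, with $L_{n_j}\ge j$, such that, for any large $i_0$, the prior*

$$\pi\ \propto\ \sum_{i\ge i_0}e^{-AL_{2^i}}\,\delta_{f_0+A\varepsilon_{2^i}\psi}+\sum_{j\ge1}e^{-L_{n_j}}\,\nu_{n_j}$$

*satisfies (1.1) and has the following property, both for $\alpha=\alpha_n$ and for $\alpha=1$. If*

$$\int R_n^\alpha\,d\nu_n\ge e^{c_*\alpha L_n-C_*L_n}\quad\text{w.h.p.},$$

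*then, along $(n_j)$, the total variation distance between $Q_n^\alpha$ and the pseudo-posterior with power $\alpha$ based on $\nu_n$ tends to zero.*

*Proof.* The total mass before normalization is at most 2. If $2^{i-1}<n\le2^i$, the $i$th atom is within $A\varepsilon_n$ of $f_0$ in sup-norm and has weight at least $e^{-2AL_n}$. This gives (1.1).

Now take $n=n_j$, and bound the contribution of everything except $\nu_n$ to the unnormalized integral of $R_n^\alpha$.

*The first sum.* Put $z=\psi/f_0$. For $|x|\le1/2$ we have $\ln(1+x)\le x-x^2/3$. So, w.h.p. and for all small $t$,

$$\ln R_n(f_0+t\psi)\le t\sum_iz(X_i)-\frac{t^2}3\sum_iz(X_i)^2\le\xi_n-cnt^2,$$

where $\xi_n=Cn^{-1}\{\sum_iz(X_i)\}^2=O_P(1)$. Choose $A\ge C_*+3$ with $\underline\alpha cA^2\ge A$. For each $i$, either $L_{2^i}\ge L_n$ or $n\varepsilon_{2^i}^2\ge L_n$. Since $\sum_{i\ge i_0}e^{-L_{2^i}}\le1$, the first sum contributes at most $e^{\alpha\xi_n-(C_*+2)L_n}$.

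*The other priors $\nu_{n_i}$.* Choose the $n_j$ recursively. The priors with $i<j$ charge finitely many densities different from $f_0$. On these, $R_n$ is exponentially small in $n$ w.h.p. As $L_n=o(n)$, we can take $n_j$ so large that they contribute at most $e^{-(C_*+2)L_n}$ with probability at least $1-1/j$.

The priors with $i>j$ contribute at most $2^{n(\alpha_n\vee1)}\sum_{i>j}e^{-L_{n_i}}$. This obeys the same bound if the later $n_i$ are large enough.

The term $\nu_n$ contributes at least $e^{c_*\alpha L_n-(C_*+1)L_n}$ w.h.p. The ratio of all other contributions to this one is at most $3e^{\alpha(\xi_n-c_*L_n)-L_n}$, which tends to zero. □

**Lemma B.2.** *Let $\alpha=\alpha_n$ be bounded. There are $a_0,c,C>0$, with $a_0\le1$, such that for all sequences $0<a\le a_0$ and $k=m^d\ge na^2$, w.h.p.,*

$$\ln\int R_n^\alpha\,d\nu(a,0,m)\ge c(\alpha-1)_+na^2-C(1-\alpha)_+na^2-C\,\frac{n^2a^4}k-L_n .$$

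*Proof.* Put $z=a\sum_l\psi_l/f_0$. On the $l$th cube $I_l$, the likelihood ratio is $1+s_lz$, and $\int_{I_l}z\,dP_0=0$. Write

$$(1+sz)^\alpha=h\,(1+st),\qquad h=\frac{(1+z)^\alpha+(1-z)^\alpha}2,\qquad t=\tanh(\alpha\operatorname{artanh}z).$$

The integral equals $Y_n\prod_ih(X_i)$. Here $Y_i$ is the average over the signs of $\prod_{j\le i}\{1+s_{l(X_j)}t(X_j)\}$, and $l(x)$ indexes the cube containing $x$.

By Taylor's formula, $\ln h$ lies between two positive constant multiples of $(\alpha-1)z^2$. By Chebyshev's inequality, $\sum_iz(X_i)^2\asymp na^2$ w.h.p. This gives the first two terms of the bound.

On the event $X_i\in I_l$, we have $Y_i/Y_{i-1}=1+\mu_l\,t(X_i)$, where

$$\mu_l=\tanh\Big\{\alpha\sum_{j<i}1_{I_l}(X_j)\operatorname{artanh}z(X_j)\Big\}.$$

Since $\operatorname{artanh}z=z+O(a^3)$,

$$\mathrm E\mu_l^2\lesssim\frac{na^2}k+\Big(\frac{na^3}k\Big)^2\lesssim\frac{na^2}k .$$

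The difference $t-\alpha z$ vanishes at $\alpha=1$, and its derivative in $\alpha$ is $O(a^3)$. Hence

$$\Big|\int_{I_l}t\,dP_0\Big|\lesssim\frac{|\alpha-1|a^3}k,\qquad\int_{I_l}t^2\,dP_0\lesssim\frac{a^2}k .$$

Use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and sum over $l$ and $i$. Together with the Efron–Stein inequality, this gives

$$\mathrm E\ln Y_n\ge-C|\alpha-1|na^3-C\,\frac{n^2a^4}k,\qquad\operatorname{Var}\ln Y_n\lesssim\frac{n^2a^4}k .$$

A deviation from the mean exceeding $n^2a^4/k+L_n$ thus has probability $O(1/L_n)$. For small $a_0$, the term $|\alpha-1|na^3$ is absorbed by the first two terms of the bound. □

**Lemma B.3.** *Suppose that $a,b\to0$, $k=m^d\le n$, $k\to\infty$ and $a\sqrt{nk}\to\infty$. There are $c,C>0$, depending only on $f_0$ and $\psi$, such that, w.h.p. and for all $\alpha>0$,*

$$\ln\int R_n^\alpha\,d\nu(a,b,m)\ge\alpha\big\{ca\sqrt{nk}-Cn(a^2+b^2)\big\}-k .$$

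*Proof.* The sums $S_l=\sum_i(\psi_l/f_0)(X_i)$ are centered, with $\mathrm ES_l^2\asymp n/k$. Since $k\le n$, they also satisfy $\mathrm ES_l^4\lesssim(n/k)^2$. Hölder's inequality gives $\mathrm E|S_l|\gtrsim\sqrt{n/k}$.

Changing one observation changes $\sum_l|S_l|$ by a bounded amount, so its variance is $O(n)$. Hence $\sum_l|S_l|\gtrsim\sqrt{nk}$ w.h.p.

Choose signs with $s_lS_l=|S_l|$. By $\ln(1+x)\ge x-x^2$, the corresponding density satisfies

$$\ln R_n\ge a\sum_l|S_l|+b\sum_i\frac\psi{f_0}(X_i)-Cn(a^2+b^2).$$

The middle term is at least $-nb^2-O_P(1)$. This density has prior mass $2^{-k}$, and the result follows. □
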